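\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{S}}
\newcommand{\nm}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Graphon Particle Systems with Random Coefficients: An Exact Test for the Spatio-Temporal Strong Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Li and Zong approximate a graphon particle system with time-varying random coefficients by $N$ particles and $k$ Euler steps, and obtain convergence of the empirical path measure in the mean. We determine when the convergence is almost sure. Consider the systems with Lipschitz coefficients and continuous dependence on the label, whose random inputs have bounded moments of order $2+\upsilon$, and whose inputs and coefficients change by $O(\rho(h))$ in mean square over time $h$. Here $\rho(h)/h^{\gamma}$ is nonincreasing for some $\gamma<1$. Given nondecreasing bounds $K_N\to\infty$, the strong law holds for all these systems as $N,k\to\infty$ with $k\le K_N$ if and only if
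\[
\sum_{N}\frac1N\sum_{k\le K_N}\min\{N^{-\upsilon},\rho(k^{-2})\}<\infty .
\]
If the series diverges, a scalar linear system has an almost surely unbounded error. The critical mean-square H\"older exponent is therefore $1/4$. The iterated limit obeys a different exact test, so the order of the limits matters. For fixed $N$, we also find the optimal almost sure rate in $k$ over the class. The counterexamples place rare spikes at Farey fractions. The results are applied to distributed stochastic gradient descent.
\end{abstract}

\section{Introduction}

Oscillator networks, neural populations and distributed algorithms consist of many units that interact weakly and with unequal strengths. A graphon particle system replaces such a network by a continuum of independent diffusions, coupled through their distributions. The replacement is justified by a law of large numbers, usually stated in the mean or in probability. A simulation, however, uses one realization of the noise. This paper asks whether that realization approaches the continuum model when the network grows and the time step shrinks.

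\subsection{Related Work}

Bayraktar, Chakraborty and Wu \cite{BCW} proved convergence in probability for continuous-time graphon systems. Bayraktar and Wu \cite{BW1} analyzed their long-time behavior and Euler discretization. Exponential concentration bounds, which yield almost sure convergence in $N$, are given in \cite{BW2,BK} for deterministic coefficients and light tails. Chen, Li and Zong \cite{CLZ} let the coefficients depend on exogenous processes that have moments of order $2+\upsilon$ and are continuous in mean square. For $\upsilon>0$, their theorem states that the expected Wasserstein error vanishes when first $k\to\infty$ and then $N\to\infty$. For independent It\^o paths, He and Yuan \cite{HY} recently obtained the optimal mean rate $(\log N)^{-1/2}$. Their deviation bound is of order $N^{-1-\upsilon/2}$ when a time-uniform envelope of the coefficients has a moment of order $2+\upsilon$.

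Almost sure rates for the Euler scheme were obtained by Gy\"ongy \cite{Gy} and by Kloeden and Neuenkirch \cite{KN}, using error moments of high order and the Borel--Cantelli lemma. See \cite{AKLP,CCH} for later pathwise results. If only the mean-square modulus $\rho$ of a random coefficient is known, the Borel--Cantelli argument requires $\sum_k\rho(1/k)<\infty$, which means a H\"older exponent above $1/2$.

Two classical subjects are also close. The first is the convergence of Riemann sums of $t\mapsto f(U+t)$, where $f$ is periodic and $U$ is uniform. Rudin \cite{Ru} showed that it can fail almost surely for bounded $f$, and Bourgain \cite{Bo} recovered the failure through Gaussian entropy bounds. For these stationary processes, Marcinkiewicz and Salem \cite{MS} had shown that any positive mean-square H\"older exponent suffices. The second subject is complete convergence, where second moments suffice for identically distributed variables \cite{HR} and for randomly sampled Riemann sums \cite{Pr}. Neither threshold carries over to the systems of \cite{CLZ}.

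\subsection{Motivations and Models}

We rescale time to $[0,1]$. A graphon is a symmetric measurable function $A:[0,1]^2\to[0,1]$. The system of \cite{CLZ} is
\begin{align}
dz_p(t)={}&\Big[\int_0^1A(p,q)\int_{\R^n}F(t,p,q,z,z_p(t))\,\mu_{t,q}(dz)\,dq+G(t,p,\eta_p(t),z_p(t))\Big]dt\notag\\
&+H(t,p,\eta_p(t),z_p(t))\,dw_p(t),\qquad p\in[0,1],\label{sys}
\end{align}
where $\mu_{t,q}$ is the law of $z_q(t)\in\R^n$. The $w_p$ are Brownian motions and the $\eta_p$ are processes with continuous paths, both in $\R^n$. All of $z_p(0),\eta_p,w_p$, $p\in[0,1]$, are independent. Let $\mu_p$ be the law of the path $z_p$, and let $\bar\mu=\int_0^1\mu_p\,dp$.

Put $\kappa_k(t)=\lfloor kt\rfloor/k$ and $\kappa_\infty(t)=t$. The scheme of \cite{CLZ} is the solution $z^{N,k}=(z_1,\dots,z_N)$ of
\begin{align}
dz_i(t)={}&\Big[\frac1N\sum_{j=1}^NA\big(\tfrac iN,\tfrac jN\big)F\big(\underline t,\tfrac iN,\tfrac jN,z_j(\underline t),z_i(\underline t)\big)+G\big(\underline t,\tfrac iN,\eta_{i/N}(\underline t),z_i(\underline t)\big)\Big]dt\notag\\
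&+H\big(\underline t,\tfrac iN,\eta_{i/N}(\underline t),z_i(\underline t)\big)\,dw_{i/N}(t),\qquad \underline t=\kappa_k(t),\label{scheme}
\end{align}
with $z_i^{N,k}(0)=z_{i/N}(0)$. The value $k=\infty$ gives the continuous-time network. We study
\[
\Err_{N,k}=W_1\Big(\frac1N\sum_{i=1}^N\delta_{z_i^{N,k}},\bar\mu\Big),\qquad
D_{N,k}=\frac1N\sum_{i=1}^N\sup_{t\le1}\big|z_i^{N,k}(t)-z_i^{N,\infty}(t)\big|,
\]
where $W_1$ is the Wasserstein distance on path space with the uniform norm. Note that $|\Err_{N,k}-\Err_{N,\infty}|\le D_{N,k}$. Equation (\ref{scheme}) defines all these errors on one probability space, so it makes sense to ask for their almost sure limits.

Three special cases will be used. In each, $A$ is any continuous graphon and $\bar z^{N,k}=N^{-1}\sum_iz_i^{N,k}$. We write the coefficients as $F(t,p,q,z,y)$, $G(t,p,x,y)$ and $H(t,p,x,y)$.

\textbf{Example 1} (consensus with random noise intensity): Take $n=1$, $z_p(0)=0$, $F=z-y$, $G=0$ and $H=1+x$. By the symmetry of $A$, the interaction cancels in the average, and
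\begin{equation}\label{ex1}
\bar z^{N,k}(1)=\frac1N\sum_{i=1}^N\int_0^1(1+\eta_{i/N}\circ\kappa_k)\,dw_{i/N}.
\end{equation}

\textbf{Example 2} (consensus with random forcing): Take $n=1$, $z_p(0)=0$, $F=z-y$, $G=x$ and $H=0$. Then, for finite $k$,
\begin{equation}\label{ex2}
\bar z^{N,k}(1)=\frac1{Nk}\sum_{i=1}^N\sum_{l=0}^{k-1}\eta_{i/N}(l/k).
\end{equation}

\textbf{Example 3} (distributed stochastic gradient descent, or SGD \cite{CLZ}): Take $\eta_p=0$, $F=\alpha_1(t)(z-y)$, $G=-\alpha_2(t)\nabla_yV(p,y)$ and $H=-\alpha_2(t)\Sigma_1$. Here $V(p,\cdot)$ is a local cost, $\alpha_1,\alpha_2$ are positive continuous gains and $\Sigma_1$ is a matrix.

\subsection{Contributions}

We sort the systems of \cite{CLZ} into classes $\Cl(\upsilon,\rho)$, according to the moment order $2+\upsilon$ and the mean-square modulus $\rho$ in time (Section II). In every class, including those with $\upsilon=0$, the expected error tends to zero as $N,k\to\infty$ jointly. The almost sure behavior is different. For $\Err_{N,k}\to0$ to hold almost surely for every system in $\Cl(\upsilon,\rho)$, the following conditions are necessary and sufficient.
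\begin{center}
\begin{tabular}{l|l}
Limit & Condition\\ \hline
$k\to\infty$, then $N\to\infty$ & $\upsilon>0$ and $\sum_k\rho(k^{-2})<\infty$\\
$N,k\to\infty$ jointly & $\upsilon>0$ and $\sum_k\rho(k^{-2})\log k<\infty$\\
jointly, with $k\le K_N\uparrow\infty$ & $\sum_NN^{-1}\sum_{k\le K_N}\min\{N^{-\upsilon},\rho(k^{-2})\}<\infty$
\end{tabular}
\end{center}
Thus the hypothesis $\upsilon>0$ of \cite{CLZ} can be dropped for convergence in the mean, but not for the strong law. Under the hypotheses of \cite{CLZ} alone, the strong law holds for $k\le N^\theta$ if $0<\theta<\upsilon$, and it can fail if $\theta=\upsilon$. For $\rho(h)=h^{2\alpha}$, the restriction on $k$ can be removed exactly when $\alpha>1/4$. For $1/4<\alpha<1/2$ and fixed $N$, the supremum of the guaranteed almost sure orders in $k$ is $2\alpha-1/2$, although the root mean square error is $O(k^{-\alpha})$.

The scale $k^{-2}$ is the spacing of Farey fractions. Distinct points of the grids with $K\le k<2K$ steps are at least $1/(4K^2)$ apart. A process can therefore choose one of these grids at random and place spikes of width about $K^{-2}$ on many of its points. Any fixed time is hit with probability $O(1/K)$, but one of the schemes sees all the spikes. Our main upper estimate is a maximal inequality which shows that no process does worse. A second Farey construction, in the label, gives different network sizes their own spikes. This produces the extra logarithm in the joint limit.

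The coupling and concentration arguments follow standard patterns \cite{Sz,FN}. The comparison of point values with local averages at the Farey scale is in the spirit of Gallagher's proof of the large sieve \cite{Ga}, and Sudakov's inequality was applied to Riemann sums in \cite{Bo}. To our knowledge, the three tests and the exponent $1/4$ are new, the latter even for a single equation.

Section II gives the assumptions and basic estimates. Section III states the strong laws and their converses, and Section IV concludes. The proofs are in the appendices.

\emph{Notation.} The symbol $|\cdot|$ denotes the Euclidean or Hilbert--Schmidt norm, or the size of a finite set. The space $\mathcal C=C([0,1],\R^n)$ carries the uniform norm $\|\cdot\|_*$, and $\|\cdot\|_{L^2}$ refers to Lebesgue measure on $[0,1]$. We write $\|X\|_m=(E|X|^m)^{1/m}$ for a random vector, $\nm{u}_m=(E\|u\|_*^m)^{1/m}$ for a process, and $|\cdot|_{\ell^m}$ for the norm of a sequence. A bar over a quantity indexed by particles denotes its average. We put $B_j=\{2^j,\dots,2^{j+1}-1\}$, and $\varphi$ is Euler's totient function. Sums, suprema and limits in $k$ run over finite $k$. The positive constants $c,C$ may depend on the system and on fixed parameters, but not on $N$, $k$ or the block $B_j$.

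\section{The Assumptions and Basic Estimates}

A \emph{modulus} is a nondecreasing function $\rho:(0,1]\to(0,\infty)$ such that $\rho(0+)=0$ and $\rho(h)/h^\gamma$ is nonincreasing for some $\gamma\in(0,1)$. We set $\rho(0)=0$. A modulus satisfies
\begin{equation}\label{mod}
\rho(\lambda h)\le\lambda^\gamma\rho(h)\quad(1\le\lambda\le1/h),\qquad \rho(h)\ge\rho(1)h.
\end{equation}
Below, $\Psi(t,\mathbf p,u)$ stands for each of $F,G,H$, where $\mathbf p$ is the label or pair of labels and $u\in\R^{2n}$ collects the last two arguments.

\begin{assumption}\label{a1}
The functions $A,F,G,H$ are continuous. There are a constant $L$ and a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that
\[
|\Psi(t,\mathbf p,u)-\Psi(t,\mathbf p',u')|\le L|u-u'|+\varpi(|\mathbf p-\mathbf p'|)(1+|u|).
\]
\end{assumption}

\begin{assumption}\label{a2}
We have $\sup_{p,t}E\big[|z_p(0)|^{2+\upsilon}+|\eta_p(t)|^{2+\upsilon}\big]<\infty$. The laws of $z_p(0)$ and $\eta_p$ are continuous in $p$ for the $2$-Wasserstein distances on $\R^n$ and $\mathcal C$.
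\end{assumption}

\begin{assumption}\label{a3}
There is a constant $L$ such that, for all arguments,
\[
E|\eta_p(t)-\eta_p(s)|^2\le L\rho(|t-s|),\qquad
|\Psi(t,\mathbf p,u)-\Psi(s,\mathbf p,u)|^2\le L\rho(|t-s|)(1+|u|^2).
\]
\end{assumption}

For $\upsilon\ge0$ and a modulus $\rho$, let $\Cl(\upsilon,\rho)$ be the class of systems (\ref{sys}) satisfying Assumptions \ref{a1}--\ref{a3}.

\begin{remark}
These classes cover all systems satisfying the three standing assumptions of \cite{CLZ}. Those assumptions give Assumption \ref{a3} with some bounded function $\rho_0$ such that $\rho_0(0+)=0$. It is dominated by the modulus $\rho(h)=h^{1/2}+\sup_{0<u\le1}\rho_0(u)\min\{1,(h/u)^{1/2}\}$.
\end{remark}

We use the following facts from \cite[Section II]{CLZ}: each system in $\Cl(\upsilon,\rho)$ has a unique solution, $\sup_pE\|z_p\|_*^2<\infty$, and $p\mapsto\mu_p$ is uniformly continuous in $W_2$.

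The first lemma extends the law of large numbers in the mean to the joint limit and to $\upsilon=0$. The second is a deviation bound of Fuk--Nagaev order, uniform in the step size.

\begin{lemma}\label{mean}
For every system in $\Cl(\upsilon,\rho)$, we have $ED_{N,k}^2\le C\rho(1/k)$ and $\lim_{N\to\infty}E\Err_{N,\infty}=0$. Hence $E\Err_{N,k}\to0$ as $\min\{N,k\}\to\infty$.
\end{lemma}

\begin{lemma}\label{conc}
For every system in $\Cl(\upsilon,\rho)$ and every $\epsilon>0$,
\[
P\{|\Err_{N,k}-E\Err_{N,k}|>\epsilon\}\le CN^{-1-\upsilon},\qquad N\ge1,\quad 1\le k\le\infty.
\]
\end{lemma}

The next two lemmas control all grids of a dyadic block at once. A union bound would give $K\rho(K^{-1})$ where they give $K\rho(K^{-2})$.

\begin{lemma}\label{maximal}
Let $\rho$ be a modulus, and let $\eta$ be a continuous process with $E|\eta(t)-\eta(s)|^2\le\rho(|t-s|)$. If $m>2/(1-\gamma)$ and $K=2^j$, then
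\[
E\Big[\Big(\sum_{k\in B_j}\|\eta-\eta\circ\kappa_k\|_{L^2}^m\Big)^{2/m}\Big]\le C(m,\gamma)\,K\rho(K^{-2}).
\]
\end{lemma}

\begin{lemma}\label{block}
For every system in $\Cl(\upsilon,\rho)$, $m>2/(1-\gamma)$, $\epsilon>0$ and $K=2^j$,
\begin{align}
E\max_{k\in B_j}D_{N,k}^2&\le CK\rho(K^{-2}),\label{block1}\\
P\Big\{\max_{k\in B_j}D_{N,k}>\epsilon\Big\}&\le C\frac{K\rho(K^{-2})}{N}+CK\rho(K^{-1})^{m/2}.\label{block2}
\end{align}
\end{lemma}

\begin{proof}
Lemmas \ref{mean}--\ref{block} are proved in Appendix A.
\end{proof}

\section{Spatio-Temporal Approximation and Strong Law of Large Numbers}

\subsection{Almost Sure Approximation of Graphon Particle System}

Fix $\upsilon\ge0$ and a modulus $\rho$. We begin with the time dimension.

\begin{theorem}\label{time}
Let $\varepsilon_k\in(0,1]$ be nonincreasing, with $\inf_k\varepsilon_{2k}/\varepsilon_k>0$.

(i) If $\sum_k\rho(k^{-2})\varepsilon_k^{-2}<\infty$, then for every system in $\Cl(\upsilon,\rho)$ and every $N$, $D_{N,k}=o(\varepsilon_k)$ a.s. as $k\to\infty$.

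(ii) If the series diverges, there is a continuous process $\eta$ with values in $[0,1]$ such that Example 1, with every $\eta_p$ distributed as $\eta$, belongs to $\Cl(\upsilon,\rho)$ and satisfies, for every $N$,
\[
\limsup_{k\to\infty}\ \varepsilon_k^{-1}\big|\bar z^{N,k}(1)-\bar z^{N,\infty}(1)\big|=\infty\quad\text{a.s.}
\]
\end{theorem}

Next we take the limits in the order used in \cite{CLZ}.

\begin{theorem}\label{iter}
If $\upsilon>0$ and $\sum_k\rho(k^{-2})<\infty$, then every system in $\Cl(\upsilon,\rho)$ satisfies
\[
\lim_{N\to\infty}\lim_{k\to\infty}\Err_{N,k}=0\quad\text{a.s.}
\]
Otherwise, some system in $\Cl(\upsilon,\rho)$ satisfies $\limsup_{N}\limsup_{k}\Err_{N,k}=\infty$ a.s.
\end{theorem}

The main result concerns the joint limit. Let $K_N\in\{1,2,\dots,\infty\}$ be nondecreasing with $K_N\to\infty$, and put
\[
\Err^*=\lim_{M\to\infty}\ \sup\{\Err_{N,k}:\ N\ge M,\ M\le k\le K_N\}.
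\]

\begin{theorem}\label{joint}
If
\begin{equation}\label{test}
\sum_{N=1}^\infty\frac1N\sum_{k\le K_N}\min\{N^{-\upsilon},\rho(k^{-2})\}<\infty,
\end{equation}
then $\Err^*=0$ a.s. for every system in $\Cl(\upsilon,\rho)$. If the series diverges, the laws of the $\eta_p$ in Example 2 can be chosen so that the system belongs to $\Cl(\upsilon,\rho)$ and $\Err^*=\infty$ a.s.
\end{theorem}

\begin{corollary}\label{cases}
Condition (\ref{test}) always fails if $\upsilon=0$. Let $\upsilon>0$.

(i) If $K_N=\infty$ for all $N$, it is equivalent to $\sum_k\rho(k^{-2})\log k<\infty$.

(ii) If $K_N=\lfloor N^\theta\rfloor$ with $0<\theta<\upsilon$, it holds for every modulus.

(iii) If $K_N\ge\lfloor N^\upsilon\rfloor$ and $\rho(h)=h^{2\alpha}$ with $0<\alpha<1/2$, it is equivalent to $\alpha>1/4$.
\end{corollary}

\begin{proof}
Theorems \ref{time}--\ref{joint} and Corollary \ref{cases} are proved in Appendix B.
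\end{proof}

\begin{remark}
Let $\upsilon>0$, $\beta>0$ and $\rho(h)=h^{1/2}(4\beta+\log(1/h))^{-\beta}$, which is a modulus with $\gamma=3/4$. The iterated strong law holds throughout the class exactly when $\beta>1$. The unrestricted joint strong law holds throughout the class exactly when $\beta>2$. For $1<\beta\le2$, there is thus a system whose error has iterated limit $0$ and joint upper limit $\infty$, almost surely.
\end{remark}

\begin{remark}
The tests characterize classes, and an individual system can converge when its class fails the test. The counterexample in Theorem \ref{time} has a law independent of the label. The counterexamples for $\upsilon=0$ and for the joint limit use the fact that, as in \cite{CLZ}, no rate is prescribed for the continuity in $p$.
\end{remark}

\subsection{Almost Sure Approximation of SGD Algorithm}

For Example 3, the scheme (\ref{scheme}) is the distributed SGD algorithm of \cite{CLZ} with $N$ nodes and step size $1/k$.

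\begin{assumption}\label{a4}
The graphon is continuous, and the initial states satisfy Assumption \ref{a2}. With $L$ and $\varpi$ as in Assumption \ref{a1},
$|\nabla_zV(p,z)-\nabla_zV(p',z')|\le L|z-z'|+\varpi(|p-p'|)(1+|z|)$.
\end{assumption}

\begin{corollary}\label{sgd1}
If Assumption \ref{a4} holds with $\upsilon>0$ and the gains are H\"older continuous of some positive order, then $\Err_{N,k}\to0$ a.s. as $\min\{N,k\}\to\infty$.
\end{corollary}

Neither of the two additional hypotheses can simply be removed.

\begin{corollary}\label{sgd2}
Let $n=1$, $V(p,z)=z^2/2$ and $\Sigma_1=\alpha_1=1$, and let $A$ be any continuous graphon.

(i) For $\alpha_2=1$, there are initial laws satisfying Assumption \ref{a2} with $\upsilon=0$ such that $\limsup_N\inf_k\Err_{N,k}=\infty$ a.s.

(ii) For $z_p(0)=0$, there is a deterministic continuous gain $\alpha_2:[0,1]\to[1,2]$ such that $\limsup_k\Err_{N,k}=\infty$ a.s. for every $N$.
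\end{corollary}

\begin{proof}
Both corollaries are proved in Appendix B.
\end{proof}

\section{Conclusions}

We have determined the classes $\Cl(\upsilon,\rho)$ in which the spatio-temporal law of large numbers holds almost surely. The answer depends on the mean-square modulus at the square of the step size, on the moments of the inputs, and on how the two limits are taken. Scalar linear systems show that each test is sharp. We have not determined how the tests change when a rate of continuity in the label is imposed.

\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{}

The classical inequalities used in the appendices, apart from those of stochastic calculus, are stated in Lemma \ref{tools}.

\begin{lemma}\label{gron}
Let $m\ge2$. For $i\le N$, let $du_i=\beta_i\,dt+\sigma_i\,d\mathbf w$ be It\^o processes in $\R^n$, driven by a finite-dimensional Brownian motion. Suppose that $d_i(t)=\|\sup_{s\le t}|u_i(s)|\|_m$ is finite and that
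\[
\|\beta_i(s)\|_m+\|\sigma_i(s)\|_m\le g_i(s)+L'(d_i(s)+\bar d(s)).
\]
Put $c_i=\|u_i(0)\|_m+\|g_i\|_{L^2}$. Then $\nm{u_i}_m\le C(c_i+\bar c)$, where $C=C(m,n,L')$.
\end{lemma}

\begin{proof}
The Burkholder--Davis--Gundy and Minkowski inequalities give $d_i(t)^2\le Cc_i^2+C\int_0^t(d_i^2+\bar d^2)\,ds$. By Gr\"onwall's inequality,
\[
d_i(t)\le Cc_i+C\Big(\int_0^t\bar d(s)^2ds\Big)^{1/2}.
\]
Average over $i$, square, and apply Gr\"onwall's inequality again. This gives $\bar d(1)\le C\bar c$, which we insert in the last display.
\end{proof}

An \emph{input} is a pair $x=(\xi,f)\in\R^n\times L^2([0,1],\R^n)$, with norm $\|x\|=|\xi|+\|f\|_{L^2}$. For deterministic inputs $\mathbf x=(x_1,\dots,x_N)$, let $y^k[\mathbf x]$ solve (\ref{scheme}) with initial values $\xi_i$ and with $f_i(t)$ in place of $\eta_{i/N}(\underline t)$. This is a Lipschitz system. Its solution has moments of all orders and can be chosen measurable in the inputs and the Brownian paths. Let $\mathcal G$ be the $\sigma$-algebra generated by all $z_p(0)$ and $\eta_p$. It is independent of the Brownian motions. Conditionally on $\mathcal G$, the process $z^{N,k}$ is therefore $y^k[\mathbf x]$ with $x_i=(z_{i/N}(0),\eta_{i/N}\circ\kappa_k)$.

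\begin{lemma}\label{stab}
Let $m\ge2$, $1\le k\le\infty$ and $R_i=1+\|x_i\|$. The following bounds hold with constants independent of the inputs.

(a) $\nm{y_i^k[\mathbf x]}_m\le C(R_i+\bar R)$.

(b) $\sum_i\nm{y_i^k[\mathbf x]-y_i^k[\mathbf x']}_m\le C\sum_i\|x_i-x_i'\|$.

(c) If $y'$ is obtained from $y=y^k[\mathbf x]$ by replacing $w_{j/N}$ with an independent copy, then $\sum_i\nm{y_i-y_i'}_m\le C(R_j+\bar R)$.

(d) If the $f_i$ are continuous, $k<\infty$ and $x_i^k=(\xi_i,f_i\circ\kappa_k)$, then
\[
\sum_i\nm{y_i^k[\mathbf x^k]-y_i^\infty[\mathbf x]}_m\le C\sum_i\big(\|f_i-f_i\circ\kappa_k\|_{L^2}+\rho(1/k)^{1/2}R_i\big).
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{gron} to the processes inside the brackets. For (a), linear growth allows $g_i=C(1+|f_i|)$. For (b), take $g_i=C|f_i-f_i'|$. For (c), include the new copy in $\mathbf w$. Take $g_i=0$ for $i\ne j$ and, by (a), $g_j=C(|f_j|+R_j+\bar R)$.

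For (d), let $y=y^\infty[\mathbf x]$ and $h_i(s)=\|y_i(s)-y_i(\kappa_k(s))\|_m$. By (a),
\[
h_i(s)^2\le C\int_{\kappa_k(s)}^s(|f_i(t)|+R_i+\bar R)^2dt,
\]
so $\|h_i\|_{L^2}\le Ck^{-1/2}(R_i+\bar R)$. By Assumptions \ref{a1} and \ref{a3}, we may take
\[
g_i=C\big(|f_i-f_i\circ\kappa_k|+h_i+\bar h+\rho(1/k)^{1/2}(|f_i|+R_i+\bar R)\big).
\]
Finally, $1/k\le C\rho(1/k)$ by (\ref{mod}).
\end{proof}

Conditioning on $\mathcal G$ in (d) gives, for every $m\ge2$,
\begin{equation}\label{cond}
E[D_{N,k}^m\mid\mathcal G]\le C\Big(\frac1N\sum_{i=1}^Ne_{i,k}\Big)^m,
\end{equation}
where
\[
e_{i,k}=\|\eta_{i/N}-\eta_{i/N}\circ\kappa_k\|_{L^2}+\rho(1/k)^{1/2}\big(1+|z_{i/N}(0)|+\|\eta_{i/N}\|_{L^2}\big).
\]
The sequences $(e_{i,k})_k$, $i\le N$, are independent, and $Ee_{i,k}^2\le C\rho(1/k)$.

\medskip
\emph{Proof of Lemma \ref{mean}:} The first claim follows from (\ref{cond}) with $m=2$. For the second, let $Z_i=z_{i/N}$. These paths are independent. The variables
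\[
F\big(s,\tfrac iN,\tfrac jN,Z_j(s),Z_i(s)\big)-\int F\big(s,\tfrac iN,\tfrac jN,z,Z_i(s)\big)\mu_{s,j/N}(dz),\qquad j\le N,
\]
are bounded in mean square. Given $Z_i$, those with $j\ne i$ are independent and centered. Their average with weights $A(i/N,j/N)$ therefore has $\|\cdot\|_2$-norm at most $CN^{-1/2}$. Moreover, the function
\[
q\mapsto A(p,q)\int F(s,p,q,z,y)\,\mu_{s,q}(dz)
\]
varies by at most $o(1)(1+|y|)$ on intervals of length $1/N$, uniformly in $s,p,y$. This follows from Assumption \ref{a1} and the continuity of $q\mapsto\mu_q$. Hence Lemma \ref{gron} applies to $u_i=z_i^{N,\infty}-Z_i$ with $m=2$ and $\sup_{i,s}g_i(s)=o(1)$. We obtain $\max_i\nm{z_i^{N,\infty}-Z_i}_2\to0$.

Let $\bar\mu_N=N^{-1}\sum_i\mu_{i/N}$. By continuity, $W_1(\bar\mu_N,\bar\mu)\to0$. For a finite set $S\subset\mathcal C$, move each path to a nearest point of $S$. Each resulting empirical frequency has variance at most $1/N$, so
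\[
EW_1\Big(\frac1N\sum_i\delta_{Z_i},\bar\mu_N\Big)\le2\int\dist(x,S)\,\bar\mu_N(dx)+\frac{|S|\operatorname{diam}S}{\sqrt N}.
\]
The right side tends to $2\int\dist(x,S)\,\bar\mu(dx)$. This can be made arbitrarily small, since $\mathcal C$ is separable and $\bar\mu$ has a first moment. Thus $E\Err_{N,\infty}\to0$. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma \ref{conc}:} Let $r=2+\upsilon$ and $m=2r$. For deterministic inputs, put
\[
\Phi(\mathbf x)=W_1\Big(\frac1N\sum_i\delta_{y_i^k[\mathbf x]},\bar\mu\Big),\qquad \phi(\mathbf x)=E\Phi(\mathbf x).
\]
Reveal the Brownian motions one at a time. By Lemma \ref{stab}(c) and Jensen's inequality, the $j$th martingale difference of $\Phi(\mathbf x)$ has $\|\cdot\|_m$-norm at most $C(R_j+\bar R)/N$. The Burkholder and Minkowski inequalities give
\begin{equation}\label{bm}
E|\Phi(\mathbf x)-\phi(\mathbf x)|^m\le CN^{-m}\Big(\sum_jR_j^2\Big)^{m/2}.
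\end{equation}
By Lemma \ref{stab}(b),
\begin{equation}\label{lip}
|\phi(\mathbf x)-\phi(\mathbf x')|\le\frac CN\sum_i\|x_i-x_i'\|.
\end{equation}

Now take the independent random inputs $x_i=(z_{i/N}(0),\eta_{i/N}\circ\kappa_k)$, so that $\Err_{N,k}=\Phi(\mathbf x)$. Jensen's inequality gives $E\|x_i\|^r\le C$. Put $\hat x_i=x_i\mathbf 1_{\{\|x_i\|\le N\}}$, $\hat R_i=1+\|\hat x_i\|$ and $\hat\Err=\Phi(\hat{\mathbf x})$. Markov's inequality and (\ref{lip}) give
\begin{equation}\label{trunc}
P\{\hat\Err\ne\Err_{N,k}\}\le CN^{1-r},\qquad|E\hat\Err-E\Err_{N,k}|\le C/N.
\end{equation}
When the $\hat x_j$ are revealed one at a time, (\ref{lip}) bounds the $j$th martingale difference of $\phi(\hat{\mathbf x})$ by $C\hat R_j/N$. Burkholder's inequality, (\ref{bm}) and Rosenthal's inequality yield
\[
E|\hat\Err-E\hat\Err|^m\le CN^{-m}E\Big(\sum_j\hat R_j^2\Big)^{m/2}\le CN^{-m}\big(N^{m/2}+N^{1+m-r}\big)\le CN^{1-r}.
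\]
Together with (\ref{trunc}), this proves the claim for large $N$. The remaining $N$ are absorbed in the constant. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma \ref{maximal}:} The case $K=1$ is immediate, so let $K\ge2$. For $k\in B_j$ and for powers of two $\delta\in[K^{-2},K^{-1}]$, define
\[
\eta_{k,1/K}=\eta,\qquad \eta_{k,\delta}(s)=\frac1\delta\int_{\kappa_k(s)}^{\kappa_k(s)+\delta}\eta(t)\,dt\quad\text{if }\delta\le\frac1{2K}.
\]
Each averaging interval lies in one cell of the grid, because $1/(2K)<1/k$. Put
\[
u_{k,0}=\|\eta_{k,K^{-2}}-\eta\circ\kappa_k\|_{L^2},\qquad u_{k,\delta}=\|\eta_{k,\delta}-\eta_{k,\delta/2}\|_{L^2}\quad(K^{-2}<\delta\le K^{-1}).
\]
Then $\|\eta-\eta\circ\kappa_k\|_{L^2}\le u_{k,0}+\sum_\delta u_{k,\delta}$. Jensen's inequality gives
\begin{equation}\label{sumbd}
E\sum_{k\in B_j}u_{k,0}^2\le K\rho(K^{-2}),\qquad E\sum_{k\in B_j}u_{k,\delta}^2\le K\rho(\delta).
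\end{equation}

There is also a pathwise bound that does not depend on $k$. Write $\Delta(s,t)=|\eta(s)-\eta(t)|^2$. Again by Jensen's inequality,
\begin{align*}
u_{k,\delta}^2&\le\frac2{k\delta^2}\sum_{l=0}^{k-1}\int_{l/k}^{l/k+\delta}\int_{l/k}^{l/k+\delta/2}\Delta(s,t)\,dt\,ds\qquad(\delta<1/K),\\
u_{k,1/K}^2&\le2K\sum_{l=0}^{k-1}\int_{l/k}^{(l+1)/k}\int_{l/k}^{l/k+1/(2K)}\Delta(s,t)\,dt\,ds.
\end{align*}
In both cases, $u_{k,\delta}^2\le2K^{-1}\delta^{-2}\iint_{|s-t|\le\delta}\Delta$. Hence
\begin{equation}\label{maxbd}
E\max_{k\in B_j}u_{k,\delta}^2\le\frac{4\rho(\delta)}{K\delta}.
\end{equation}
Use $|u|_{\ell^m}^2\le(|u|_{\ell^\infty}^2)^{1-2/m}(|u|_{\ell^2}^2)^{2/m}$, H\"older's inequality, (\ref{sumbd}), (\ref{maxbd}) and (\ref{mod}). The result is
\[
E|(u_{k,\delta})_k|_{\ell^m}^2\le4K\rho(\delta)(K^2\delta)^{-(1-2/m)}\le4K\rho(K^{-2})(K^2\delta)^{-(1-\gamma-2/m)}.
\]
Since $1-\gamma-2/m>0$, the square roots of these bounds form a convergent geometric series over $K^2\delta=2,4,\dots$. Also, $E|(u_{k,0})_k|_{\ell^m}^2\le K\rho(K^{-2})$ by (\ref{sumbd}). Minkowski's inequality completes the proof. \hfill$\blacksquare$

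\medskip
\emph{Proof of Lemma \ref{block}:} Let $\mathbf e_i=(e_{i,k})_{k\in B_j}$. By Lemma \ref{maximal}, (\ref{mod}) and $\gamma+2/m<1$,
\[
E|\mathbf e_i|_{\ell^m}^2\le CK\rho(K^{-2})+CK^{2/m}\rho(K^{-1})\le CK\rho(K^{-2}).
\]
Summing (\ref{cond}) over the block gives $E[\max_{k\in B_j}D_{N,k}^m\mid\mathcal G]\le C|\bar{\mathbf e}|_{\ell^m}^m$. Now (\ref{block1}) follows from the conditional Jensen inequality and the triangle inequality.

For (\ref{block2}), use the conditional Markov inequality and the bound $\min\{1,(a+b)^m\}\le2^m(a^m+b^2)$ for $a,b\ge0$. They give
\[
P\Big\{\max_{k\in B_j}D_{N,k}>\epsilon\Big\}\le C|E\bar{\mathbf e}|_{\ell^m}^m+CE|\bar{\mathbf e}-E\bar{\mathbf e}|_{\ell^m}^2.
\]
The first term is at most $CK\rho(K^{-1})^{m/2}$. By the type 2 inequality in $\ell^m$, the second is at most $CN^{-2}\sum_iE|\mathbf e_i|_{\ell^m}^2\le CK\rho(K^{-2})/N$. \hfill$\blacksquare$

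\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section{}

We first prepare the two Farey constructions. For $k\ge2$, let
\[
\mathcal Q_k=\{l/k:\ 0<l<k,\ \gcd(l,k)=1\},\qquad\psi_k(t)=\big(1-4k^2\dist(t,\mathcal Q_k)\big)^+.
\]
The set $\{\psi_k>0\}$ consists of $\varphi(k)$ open intervals of length $1/(2k^2)$. Let
\[
P_j=\{k\in B_j:\ k\text{ is even},\ \varphi(k)\ge k/8\}.
\]
The average of $\varphi(k)/k$ over $B_{j-1}$ tends to $6/\pi^2>1/2$. So, for large $j$, at least a quarter of the $k\in B_{j-1}$ satisfy $\varphi(k)\ge k/4$. Their doubles lie in $P_j$, because $\varphi(2k)\ge\varphi(k)$. Fix $j_0\ge12$ such that $|P_j|\ge2^j/8$ for all $j\ge j_0$.

\begin{lemma}\label{comb}
(a) For each $j\ge1$, the sets $\{\psi_k>0\}$, $k\in B_j$, are pairwise disjoint.

(b) If $k'>k$, then $\psi_{k'}(l/k)=0$ for $0\le l\le k$.

(c) If $b_j\ge0$ and $\sum_{i\ge j}b_i\le\rho(4^{-j})$ for all $j\ge j_0$, then
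\[
\sum_{j\ge j_0}b_j\sum_{k\in B_j}|\psi_k(t)-\psi_k(s)|^2\le C\rho(|t-s|),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Distinct fractions with denominators $k,k'$ are at least $1/(kk')$ apart. For $k,k'\in B_j$, this exceeds $1/(4k^2)+1/(4k'^2)$, which proves (a). For $k'>k$, no point of $\mathcal Q_{k'}$ equals $l/k$, and $1/(kk')>1/(4k'^2)$. This proves (b).

For (c), let $h=|t-s|>0$. By (a), at most two $k$ in each block contribute. Each contributes at most $\min\{1,256\cdot16^jh^2\}$. The blocks with $4^{-j}\le h$ give at most $2\rho(h)$ in total. For the other blocks, $b_j\le\rho(4^{-j})\le\rho(h)4^{-j}/h$ by (\ref{mod}). They give at most $512\rho(h)\sum_{j:4^jh<1}4^jh\le C\rho(h)$.
\end{proof}

\begin{lemma}\label{plant}
Let $\nu_J$, $J\ge j_0$, be probability measures on a separable Banach space, whose second moments are finite and tend to $0$. There is a $W_2$-continuous family $(\nu^p)_{p\in[0,1]}$ of mixtures of $\delta_0$ and the $\nu_J$ with the following property. For each $J\ge j_0$, we have $\nu^p=\nu_J$ for at least $4^J/128$ labels $p$ in $\mathcal R_J=\bigcup_{N\in B_J}\mathcal Q_N$.
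\end{lemma}

\begin{proof}
The sets $\mathcal R_J$ are disjoint, and $4^J/64\le|\mathcal R_J|\le2\cdot4^J$. Put
\[
\tilde\chi_J(p)=\big(1-8^J\dist(p,\mathcal R_J)\big)^+,\qquad\chi_J=\tilde\chi_J\prod_{j_0\le I<J}(1-\tilde\chi_I).
\]
Then $\sum_J\chi_J\le1$, so $\nu^p=\delta_0+\sum_J\chi_J(p)(\nu_J-\delta_0)$ is a probability measure. Truncating this sum at $J=M$ gives a $W_2$-continuous family. Its squared $W_2$-distance from $\nu^p$ is at most $\sup_{J>M}\int\|x\|^2\nu_J(dx)$, uniformly in $p$. Thus $p\mapsto\nu^p$ is continuous.

For $I<J$, the points of $\mathcal R_I\cup\mathcal R_J$ are at least $4^{-J-1}$ apart. Hence at most $2\cdot4^{J+1}8^{-I}$ points of $\mathcal R_J$ lie within $8^{-I}$ of a given point of $\mathcal R_I$. The number of $p\in\mathcal R_J$ with $\chi_J(p)\ne1$ is therefore at most $16\cdot4^J\sum_{I\ge12}2^{-I}=4^J/128$. At all other points of $\mathcal R_J$, we have $\nu^p=\nu_J$.
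\end{proof}

\emph{Proof of Theorem \ref{time}:} (i) Monotonicity and the condition on $\varepsilon_{2k}/\varepsilon_k$ show that $\sum_j2^j\rho(4^{-j})\varepsilon_{2^{j+1}}^{-2}<\infty$. By (\ref{block1}), the series $\sum_j\max_{k\in B_j}(D_{N,k}/\varepsilon_k)^2$ has finite expectation. Its terms therefore tend to zero almost surely.

(ii) \emph{Step 1: the process.} Put $u_j=2^j\varepsilon_{2^j}^{-2}$ and $b_j=\rho(4^{-j})-\rho(4^{-j-1})$. The hypothesis gives $\sum_ju_j\rho(4^{-j})=\infty$. Since $u_{j+1}\ge2u_j$,
\[
\sum_ju_j\rho(4^{-j})=\sum_ib_i\sum_{j\le i}u_j\le2\sum_ib_iu_i.
\]
Thus $\pi_j=\min\{1,u_jb_j\}$ is not summable. Choose a residue class modulo $10$ on which its sum diverges, and let $\mathcal J$ be the set of $j\ge j_0$ in this class. Split $\mathcal J$ into consecutive finite sets $\mathcal J_1,\mathcal J_2,\dots$ with $\sum_{j\in\mathcal J_r}\pi_j\ge2e^{r^3}$. For $j\in\mathcal J_r$, put $a_j=\varepsilon_{2^j}/r$.

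Declare each $j\in\mathcal J$ \emph{active} with probability $\pi_j$, and choose $k_j$ uniformly in $P_j$, making all choices independently. Define
\[
\eta(t)=\sup_{j\text{ active}}a_j\psi_{k_j}(t),\qquad\sup\emptyset=0.
\]
Since $1\ge a_j\to0$, the paths are continuous with values in $[0,1]$. We have $\pi_ja_j^2/|P_j|\le8b_j$, so Lemma \ref{comb}(c) gives
\[
E|\eta(t)-\eta(s)|^2\le\sum_{j\in\mathcal J}\frac{\pi_ja_j^2}{|P_j|}\sum_{k\in P_j}|\psi_k(t)-\psi_k(s)|^2\le C\rho(|t-s|).
\]
Hence Example 1 belongs to $\Cl(\upsilon,\rho)$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{many}
\mathcal J_r\text{ contains at least }e^{r^3}\text{ active indices for all large }r.
\end{equation}

\emph{Step 2: separation.} For active $j$, put $g_j=(\eta\circ\kappa_{k_j}-\eta)/\varepsilon_{2^j}$. We claim that
\begin{equation}\label{sep}
\|g_j-g_{j'}\|_{L^2}\ge\frac1{10r}\qquad\text{for active }j'<j\text{ in }\mathcal J_r.
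\end{equation}
Write $k=k_j$ and $k'=k_{j'}$. The spacing of $\mathcal J$ gives
\[
\sum_{i\in\mathcal J,\ i<j}k_i\le\frac k{256},\qquad\sum_{i\in\mathcal J}\frac1{2k_i}\le\frac1{1024}.
\]
In particular, $\{\eta>0\}$ has Lebesgue measure at most $1/1024$. Call a point $l/k$ \emph{covered} if $\psi_{k_i}(l/k)>0$ for some $i\ne j$. By Lemma \ref{comb}(b), only indices $i<j$ can cover a point. The number of covered points is thus at most
\[
\sum_{i\in\mathcal J,\ i<j}k_i\Big(1+\frac k{2k_i^2}\Big)\le\frac k{256}+\frac k{1024}.
\]

Consider the intervals $[(l-1)/k,(l+1)/k)$ with $l/k\in\mathcal Q_k$. There are at least $k/8$ of them. Since $k$ is even, each such $l$ is odd. So the intervals are disjoint, and $\psi_k((l-1)/k)=0$. Discard an interval if $(l-1)/k$ or $l/k$ is covered, or if its interior contains a multiple of $1/k'$. At most $k/128+k/1024$ intervals are discarded, and at least $k/16$ remain.

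On each remaining interval, $\eta\circ\kappa_k$ equals $0$ on the left half and $a_j$ on the right half, while $\eta\circ\kappa_{k'}$ is constant. On at least one half, therefore,
\[
\Big|\frac{\eta\circ\kappa_k}{\varepsilon_{2^j}}-\frac{\eta\circ\kappa_{k'}}{\varepsilon_{2^{j'}}}\Big|\ge\frac1{2r}.
\]
After removing $\{\eta>0\}$, we get $|g_j-g_{j'}|\ge1/(2r)$ on a set of measure at least $1/16-1/1024>1/25$. This proves (\ref{sep}).

\emph{Step 3: divergence.} Construct each $\eta_{i/N}$ as above and condition on all the choices made. By (\ref{ex1}),
\begin{equation}\label{gauss}
X_k:=\bar z^{N,k}(1)-\bar z^{N,\infty}(1)=\frac1N\sum_{i=1}^N\int_0^1(\eta_{i/N}\circ\kappa_k-\eta_{i/N})\,dw_{i/N}
\end{equation}
is then a centered Gaussian sequence. Take the active indices $j\in\mathcal J_r$ and the integers $k_j$ of the first particle. The Brownian motions are independent, so (\ref{sep}) shows that the variables $X_{k_j}/\varepsilon_{2^j}$ are at mutual $\|\cdot\|_2$-distance at least $1/(10rN)$. By (\ref{many}) and Sudakov's inequality, their expected maximum is at least $c\,r^{3/2}/(rN)$ for large $r$. This tends to infinity with $r$.

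Since $\varepsilon_{k_j}\le\varepsilon_{2^j}$, the conditional expectation of $\sup_k|X_k|/\varepsilon_k$ is infinite. By the Gaussian dichotomy, this supremum is infinite almost surely. \hfill$\blacksquare$

\medskip
The lower bounds below use three consequences of testing $W_1$ against $1$-Lipschitz functions:
\begin{equation}\label{lower}
\Err_{N,k}+\int\|x\|_*\,\bar\mu(dx)\ \ge\ \max\Big\{|\bar z^{N,k}(1)|,\ \|\bar z^{N,k}\|_*,\ \frac1N\sum_i|z_{i/N}(0)|\Big\}.
\end{equation}

\emph{Proof of Theorem \ref{iter}:} If $\upsilon>0$, Lemmas \ref{mean} and \ref{conc} and the Borel--Cantelli lemma give
\begin{equation}\label{space}
\lim_{N\to\infty}\Err_{N,\infty}=0\quad\text{a.s.}
\end{equation}
If also $\sum_k\rho(k^{-2})<\infty$, then Theorem \ref{time}(i) with $\varepsilon_k=1$ gives $\lim_k\Err_{N,k}=\Err_{N,\infty}$ a.s. for every $N$. This proves the first assertion. If the series diverges, Theorem \ref{time}(ii) and (\ref{lower}) give a system with $\limsup_k\Err_{N,k}=\infty$ a.s. for every $N$.

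It remains to treat $\upsilon=0$. Let $\nu_J$ put mass $4^{-J}/J$ at $J^{1/3}2^J\in\R$ and the rest at $0$. Its second moment is $J^{-1/3}$. Let $z_p(0)$ have the law $\nu^p$ of Lemma \ref{plant}, and take the coefficients of Corollary \ref{sgd2}(i). This system belongs to $\Cl(0,\rho)$ for every $\rho$.

The events $\{z_p(0)\ne0\}$, for $p\in\mathcal R_J$ with $\nu^p=\nu_J$ and $J\ge j_0$, are independent. Their probabilities sum to at least $\sum_J1/(128J)=\infty$, so infinitely many occur almost surely. If one occurs for $p\in\mathcal Q_N$ with $N\in B_J$, then (\ref{lower}) gives $\inf_k\Err_{N,k}\ge J^{1/3}/2-C$. Hence $\limsup_N\inf_k\Err_{N,k}=\infty$ a.s. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{joint}:} Let $\Lambda_N=\sum_{k\le K_N}\min\{N^{-\upsilon},\rho(k^{-2})\}$.

\emph{Sufficiency.} Suppose that $\sum_N\Lambda_N/N<\infty$. The terms with $k=1$ force $\upsilon>0$. Also, $\Lambda_{N'}\ge2^{-\upsilon}\Lambda_N$ for $N\le N'\le2N$, so $\sup_N\Lambda_N<\infty$. Let $K=2^j$ range over the powers of two with $K\le K_N$. Comparing with the integers in $(K/2,K]$ gives
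\begin{equation}\label{dy}
\sum_KK\min\{N^{-\upsilon},\rho(K^{-2})\}\le2\Lambda_N\le C.
\end{equation}
Fix $\epsilon>0$ and put $m=2(1+4/\upsilon)/(1-\gamma)$. We attach a bad event to each pair $(N,K)$.

If $\rho(K^{-2})>N^{-\upsilon}$, the bad event is that $\Err_{N,k}>E\Err_{N,k}+\epsilon$ for some $k\in B_j$. By Lemma \ref{conc}, its probability is at most $CKN^{-1-\upsilon}$.

If $\rho(K^{-2})\le N^{-\upsilon}$, the bad event is that $D_{N,k}>\epsilon$ for some $k\in B_j$. In this case, (\ref{mod}) and (\ref{dy}) give
\[
K\ge cN^{\upsilon/2},\qquad\rho(K^{-1})\le K^\gamma\rho(K^{-2})\le CK^{\gamma-1}.
\]
By (\ref{block2}), the probability is at most $CK\rho(K^{-2})/N+CK^{-4/\upsilon}$.

For fixed $N$, these probabilities sum to at most $C\Lambda_N/N+CN^{-2}$, which is summable in $N$. So, almost surely, for all large $N$ and all $k\le K_N$,
\[
\Err_{N,k}\le\epsilon+\max\{E\Err_{N,k},\Err_{N,\infty}\}.
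\]
Lemma \ref{mean} and (\ref{space}) give $\Err^*\le\epsilon$ a.s. Since $\epsilon$ is arbitrary, $\Err^*=0$ a.s.

\emph{Necessity, Step 1: dyadic reduction.} Suppose that the series diverges. Put
\[
\tau_{J,j}=\min\{2^{-J\upsilon},\rho(4^{-j})\},\qquad\Gamma=\{(J,j):\ 2^{j+1}\le K_{2^J}\}.
\]
We claim that, for every $M\ge1$,
\begin{equation}\label{div}
\sum_{(J,j)\in\Gamma,\ J,j\ge M}2^j\tau_{J,j}=\infty.
\end{equation}
If $\upsilon=0$, the terms with $j=M$ already diverge. If some $\Lambda_N$ is infinite, then $K_N=\infty$ and $\sum_j2^j\rho(4^{-j})=\infty$, so the sum over $j$ diverges for every large $J$. In the remaining case, the terms of (\ref{test}) with $N<2^{M-1}$ or $k<2^{M+1}$ have a finite sum. The terms with $N\in B_{J-1}$ and $k\in B_{j+1}$ sum to at most $2^{1+\upsilon}2^j\tau_{J,j}$, and they occur only if $(J,j)\in\Gamma$. This proves (\ref{div}).

Choose $j_0=M_1<M_2<\cdots$ such that the sum of $2^j\tau_{J,j}$ over $\Gamma\cap[M_r,M_{r+1})^2$ is at least $1$ for each $r$. For $J\in[M_r,M_{r+1})$, let
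\[
I_J=\{j\in[M_r,M_{r+1}):\ (J,j)\in\Gamma\}.
\]
This is a finite, possibly empty, interval of integers. Its elements tend to infinity with $J$.

Set $b_{J,j}=\tau_{J,j}-\tau_{J,j+1}$ for $j\in I_J$, except that $b_{J,j}=\tau_{J,j}$ for $j=\max I_J$. Set $b_{J,j}=0$ outside $I_J$. Then $b_{J,j}\ge0$, and
\begin{equation}\label{tails}
\sum_{i\ge j}b_{J,i}\le\tau_{J,j}\quad\text{for all }j,\quad\text{with equality for }j\in I_J.
\end{equation}
Consequently, $S_J:=\sum_j2^jb_{J,j}\ge\frac12\sum_{j\in I_J}2^j\tau_{J,j}$. Each $S_J$ is finite and $\sum_JS_J=\infty$, so $\sum_J\min\{1,S_J\}=\infty$. We can therefore choose $a_J\ge1$ tending to infinity so slowly that
\begin{equation}\label{lam}
\lambda_J:=\frac{a_J^{-3-\upsilon}}{\max\{1,S_J\}}\qquad\text{satisfies}\qquad\sum_J\lambda_JS_J=\infty.
\end{equation}

\emph{Step 2: the system.} Define a law $\nu_J$ on $C([0,1],\R)$ as follows. For each $j\in I_J$ and $k\in P_j$, give the path $a_J2^J\psi_k$ the mass $\lambda_J4^{-J}b_{J,j}$. The total of these masses lies between $\lambda_J4^{-J}S_J/8$ and $\lambda_J4^{-J}S_J\le1$. Give the remaining mass to the zero path. By Lemma \ref{comb}(a), (c) and (\ref{tails}),
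\begin{align*}
\int\|f\|_*^2\,\nu_J(df)&\le a_J^2\lambda_JS_J\le1/a_J,\\
\int|f(t)|^{2+\upsilon}\,\nu_J(df)&\le a_J^{2+\upsilon}\lambda_J2^{J\upsilon}\sum_jb_{J,j}\le1,\\
\int|f(t)-f(s)|^2\,\nu_J(df)&\le a_J^2\lambda_J\sum_jb_{J,j}\sum_{k\in B_j}|\psi_k(t)-\psi_k(s)|^2\le C\rho(|t-s|).
\end{align*}
The first bound allows us to apply Lemma \ref{plant}. Let $\eta_p$ have the resulting law $\nu^p$. The other two bounds pass to mixtures, so Example 2 belongs to $\Cl(\upsilon,\rho)$.

\emph{Step 3: divergence.} The events $\{\eta_p\ne0\}$, for $p\in\mathcal R_J$ with $\nu^p=\nu_J$ and $J\ge j_0$, are independent. By (\ref{lam}), their probabilities sum to at least $\sum_J\lambda_JS_J/1024=\infty$. Almost surely, for infinitely many $J$, there are thus $N\in B_J$, $p\in\mathcal Q_N$, $j\in I_J$ and $k\in P_j$ with $\eta_p=a_J2^J\psi_k$.

For these pairs, $k<2^{j+1}\le K_{2^J}\le K_N$, and both $N$ and $k$ tend to infinity with $J$. All the exogenous processes are nonnegative, so (\ref{ex2}) gives
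\[
\bar z^{N,k}(1)\ge\frac{a_J2^J}{N}\cdot\frac{\varphi(k)}k\ge\frac{a_J}{16}.
\]
By (\ref{lower}), $\Err^*=\infty$ a.s. \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary \ref{cases}:} If $\upsilon=0$, the terms with $k=1$ diverge. Let $\upsilon>0$.

(i) For $0<x\le1$, the sum $\sum_NN^{-1}\min\{N^{-\upsilon},x\}$ lies between two constant multiples of $x\log(e/x)$. By (\ref{mod}), $\log(1/\rho(k^{-2}))\le2\log k+C$. Conversely, (\ref{test}) implies $\sum_k\rho(k^{-2})<\infty$. Monotonicity then gives $\rho(k^{-2})\le C/k$, so $\log(1/\rho(k^{-2}))\ge\log k-C$. The equivalence follows.

(ii) Here $\Lambda_N\le N^{\theta-\upsilon}$.

(iii) If $\alpha>1/4$, apply (i). If $\alpha\le1/4$, then $\rho(k^{-2})\ge1/k\ge N^{-\upsilon}$ for $k\le N^\upsilon$. Hence $\Lambda_N\ge1/2$ for all $N$. \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary \ref{sgd1}:} The system belongs to $\Cl(\upsilon,\rho)$ with $\rho(h)=h^{2\alpha}$ for some $\alpha\in(0,1/2)$. Theorem \ref{joint} and Corollary \ref{cases}(ii) cover the range $k\le N^{\upsilon/2}$.

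Since $\eta_p=0$, (\ref{cond}) becomes $E[D_{N,k}^m\mid\mathcal G]\le Ck^{-\alpha m}\bar R^m$, where $R_i=1+|z_{i/N}(0)|$. Burkholder's inequality gives $E|\bar R-E\bar R|^{2+\upsilon}\le CN^{-1-\upsilon/2}$. Splitting according to whether $\bar R>E\bar R+1$, we obtain
\[
P\Big\{\sup_{k>N^{\upsilon/2}}D_{N,k}>\epsilon\Big\}\le CN^{-1-\upsilon/2}+C\sum_{k>N^{\upsilon/2}}k^{-\alpha m}.
\]
For large $m$, this is summable in $N$. The Borel--Cantelli lemma and (\ref{space}) cover the range $k>N^{\upsilon/2}$. \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary \ref{sgd2}:} Part (i) was shown in the proof of Theorem \ref{iter}. For (ii), use the construction of Theorem \ref{time}(ii) with $\rho(h)=h^{1/2}$ and $\varepsilon_k=1$. Fix one realization $f$ of $\eta$ for which (\ref{many}) holds, and let $\alpha_2=1+f$. Put $\bar w=N^{-1}\sum_iw_{i/N}$. The argument following (\ref{gauss}), with every $\eta_{i/N}$ equal to $f$, shows that $Y_k=\int_0^1\alpha_2\circ\kappa_k\,d\bar w$ is almost surely unbounded in $k$. Averaging (\ref{scheme}) gives
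\[
\bar z^{N,k}(1)=-\int_0^1\alpha_2(\kappa_k(t))\,\bar z^{N,k}(\kappa_k(t))\,dt-Y_k.
\]
Hence $|Y_k|\le3\|\bar z^{N,k}\|_*$, and (\ref{lower}) completes the proof. \hfill$\blacksquare$

\begin{lemma}[Known results]\label{tools}
Let $m\ge2$, and let $C_m$ depend only on $m$.

(a) (Burkholder and Rosenthal \cite{HH}.) Martingale differences $\Delta_i$ satisfy $E|\sum_i\Delta_i|^m\le C_mE(\sum_i\Delta_i^2)^{m/2}$. Independent variables $Y_i\ge0$ satisfy $E(\sum_iY_i)^{m}\le C_m[(\sum_iEY_i)^{m}+\sum_iEY_i^{m}]$.

(b) (Type 2 inequality \cite[Chapter 9]{LT}.) Independent centered random vectors $Y_i$ in $\ell^m$ satisfy $E|\sum_iY_i|_{\ell^m}^2\le C_m\sum_iE|Y_i|_{\ell^m}^2$.

(c) (Sudakov \cite[Chapter 3]{LT}.) If $(X_1,\dots,X_M)$ is centered Gaussian and $\|X_a-X_b\|_2\ge\delta$ for $a\ne b$, then $E\max_aX_a\ge c\,\delta\sqrt{\log M}$, where $c>0$ is absolute.

(d) (Gaussian dichotomy \cite{LS}.) For a centered Gaussian sequence $(X_k)$, either $E\sup_k|X_k|<\infty$ or $\sup_k|X_k|=\infty$ a.s.

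(e) (\cite[Chapter 3]{Ap}.) $\sum_{k\le x}\varphi(k)/k\sim6x/\pi^2$ as $x\to\infty$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{BCW} E. Bayraktar, S. Chakraborty and R. Wu, ``Graphon mean field systems,'' \emph{Ann. Appl. Probab.}, vol. 33, 2023.
\bibitem{BW1} E. Bayraktar and R. Wu, ``Stationarity and uniform in time convergence for the graphon particle system,'' arXiv:2008.10173.
\bibitem{BW2} E. Bayraktar and R. Wu, ``Graphon particle system: Uniform-in-time concentration bounds,'' arXiv:2105.11040.
\bibitem{BK} E. Bayraktar and D. Kim, ``Concentration of measure for graphon particle system,'' arXiv:2205.04951.
\bibitem{CLZ} Y. Chen, T. Li and X. Zong, ``Graphon particle systems, Part I: Spatio-temporal approximation and law of large numbers,'' arXiv:2405.16760.
\bibitem{HY} X. He and F. Yuan, ``Sharp functional quantization and empirical Wasserstein rates for It\^o processes,'' arXiv:2608.07879.
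\bibitem{Gy} I. Gy\"ongy, ``A note on Euler's approximations,'' \emph{Potential Anal.}, vol. 8, 1998.
\bibitem{KN} P. E. Kloeden and A. Neuenkirch, ``The pathwise convergence of approximation schemes for stochastic differential equations,'' \emph{LMS J. Comput. Math.}, vol. 10, 2007.
\bibitem{AKLP} A. L. Allan, A. P. Kwossek, C. Liu and D. J. Pr\"omel, ``Pathwise convergence of the Euler scheme for rough and stochastic differential equations,'' arXiv:2309.16489.
\bibitem{CCH} C. Chen, X. Chen and J. Hong, ``Almost sure asymptotics of numerical errors for SDEs with additive noise,'' arXiv:2611.16457.
\bibitem{Ru} W. Rudin, ``An arithmetic property of Riemann sums,'' \emph{Proc. Amer. Math. Soc.}, vol. 15, 1964.
\bibitem{Bo} J. Bourgain, ``Almost sure convergence and bounded entropy,'' \emph{Israel J. Math.}, vol. 63, 1988.
\bibitem{MS} J. Marcinkiewicz and R. Salem, ``Sur les sommes riemanniennes,'' \emph{Compositio Math.}, vol. 7, 1940.
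\bibitem{HR} P. L. Hsu and H. Robbins, ``Complete convergence and the law of large numbers,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 33, 1947.
\bibitem{Pr} A. R. Pruss, ``Randomly sampled Riemann sums and complete convergence in the law of large numbers for a case without identical distribution,'' \emph{Proc. Amer. Math. Soc.}, vol. 124, pp. 919--929, 1996.
\bibitem{Sz} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{Lecture Notes in Math.}, vol. 1464, Springer, 1991.
\bibitem{FN} D. Kh. Fuk and S. V. Nagaev, ``Probability inequalities for sums of independent random variables,'' \emph{Theory Probab. Appl.}, vol. 16, 1971.
\bibitem{Ga} P. X. Gallagher, ``The large sieve,'' \emph{Mathematika}, vol. 14, 1967.
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
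\bibitem{LS} H. J. Landau and L. A. Shepp, ``On the supremum of a Gaussian process,'' \emph{Sankhy\=a Ser. A}, vol. 32, 1970.
\bibitem{Ap} T. M. Apostol, \emph{Introduction to Analytic Number Theory}. Springer, 1976.
\end{thebibliography}

\end{document}
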